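# Third-Order Cost Rate of Variable-Length Coding When the Decoder Does Not Know the Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study $K$-ary prefix coding with error probability at most $\varepsilon$ when a regular cost function is known only to the encoder. The decoder is deterministic and is fixed before the cost is chosen. We consider general sources with positive spectral inf-entropy rate and entropy $O(n)$, and normalized letter costs bounded by a constant $b>1$. The minimax excess of the normalized average cost over the known-cost optimum is $O(\log\log n)$ for stationary costs of fixed memory. It equals $(1-\varepsilon+o(1))\log n$ for time-varying costs of any memory $o(n)$. For costs with unrestricted memory it is still of order $\log n$, but the coefficient is strictly larger. We determine this coefficient to within $O((b-1)^2)$ as $b\downarrow1$. If the self-information has variance $O(n)$, we also show that the coefficient grows like $K^b$, up to a factor $O(b)$.

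## I. Introduction

Han [1] and Koga and Yamamoto [2] determined the least average length of variable-length codes for general sources when decoding errors are tolerated. For memoryless sources and codes without the prefix condition, Kostina et al. [3] found the second-order term and Sakai et al. [4] the third-order term.

Coding with unequal costs goes back to Shannon [5] and Krause [6], and Han and Uchida [7] treated general sources. Yagi and Nomura [8] joined these two lines of work. They obtained the first- and second-order optimum for every regular cost function. They also showed that one *dominant set*, the set of correctly decoded sequences, serves all regular costs. Their decoder, however, is rebuilt for each cost.

This paper asks how much is lost if the *decoder itself* must serve all costs. A regular cost may depend on the entire past of the codeword, so it has exponentially many relevant parameters and cannot be described to the decoder. It may also be chosen to defeat the decoder. We show that the loss is nevertheless logarithmic, so the formulas of [8] remain valid and the loss appears in the third-order term.

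Our main result, Theorem 4, evaluates this term. For sources with positive spectral inf-entropy rate and entropy $O(n)$, and normalized letter costs at most $b$, it gives the following.

| Class of costs | Coefficient of $\log n$ in the minimax loss |
|---|---|
| stationary, fixed memory | $0$ |
| time-varying, memory $o(n)$ | $1-\varepsilon$ |
| all regular costs | between $(1-\varepsilon)b$ and $(1-\varepsilon)\kappa_b$ |

The constant $\kappa_b$ is given in (2). It is $b+O((b-1)^2)$ near $b=1$ and of order $K^b$ for large $b$. When the self-information has variance $O(n)$, we also prove a lower bound of order $K^b/b$. The exact coefficient in the last row remains open. Our decoders are obtained by the probabilistic method, and we make no claim about computational complexity.

The loss comes from the prefix condition. A good codeword ends when its cost reaches the self-information of its message, and the decoder must recognize this moment without seeing the cost.

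Giving each message many codewords, so that an informed encoder can choose among them, is the classical method for defective and write-efficient memories [9], [10]. Those works concern fixed-length codes. In black-box steganography the receiver does not know the cover distribution, but it shares a key with the sender [11]. Uncertainty about the source, rather than the cost, is studied in [12].

Our costs correspond to Santha–Vazirani sources [13]. Inequality (12) below is a form of the known fact that such a source can bias any event [13], [14]. Deterministic condensers for these sources and their generalizations appear in [15], [16]. Lemma 1 uses the standard random-function argument, with a short final block acting as a seed, as in [16]. Those condensers read inputs of fixed length, so the stopping problem does not arise for them.

## II. Variable-Length Coding with Cost Unknown to the Decoder

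Let $\boldsymbol X=\{X^n\}$ be a general source on a finite or countable alphabet $\mathcal X$. Let $\mathcal Y=\{1,\dots,K\}$, $K\ge2$, be the code alphabet, and let $\lambda$ be the empty word. The length of a word $y$ is $\ell(y)$, and logarithms are to base $K$. Write $P=P_{X^n}$ and $\imath(x)=-\log P(x)$. For $\varepsilon\in[0,1)$, put
$$H_{[\varepsilon]}(X^n)=\inf_{A:\,P(A)\ge1-\varepsilon}\ \sum_{x\in A}P(x)\imath(x).$$
The spectral inf-entropy rate is $\underline H(\boldsymbol X)=\sup\{\gamma:\Pr\{\imath(X^n)<\gamma n\}\to0\}$.

For a cost $c$ on $\mathcal Y^*$ with $c(\lambda)=0$, write $c(y|v)=c(vy)-c(v)$. The cost is *regular* if the letter costs $c(i|v)$ have a positive infimum and a finite supremum $c_{\max}$, and a single number $\alpha_c$ satisfies
$$\sum_{i\in\mathcal Y}K^{-\alpha_cc(i|v)}=1\qquad(v\in\mathcal Y^*).$$
Except in Section IV, we replace $c$ by $\alpha_cc$, so that $\alpha_c=1$. Then $q(y)=K^{-c(y)}$ is the law of a random sequence $Y_1,Y_2,\dots$. Choosing $c$ is the same as choosing the *step distributions* $q(\cdot|v)$.

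Fix $b>1$. We use three classes of costs.

- $\mathcal C_b$ consists of all regular costs with $c_{\max}\le b$.
- $\mathcal C_{b,m}\subseteq\mathcal C_b$ consists of those for which $c(i|v)$ depends on $v$ only through $\ell(v)$ and its last $m$ letters.
- $\mathcal C^{\rm st}_{b,m}\subseteq\mathcal C_{b,m}$ consists of those with no dependence on $\ell(v)$ once $\ell(v)\ge m$. The case $m=0$ gives the additive costs.

Each class is *closed under conditioning*: if it contains $c$, it contains $c(\cdot|v)$ for every $v$.

**Definition 1.** A *decoder* is a map $\psi:S\to\mathcal X^n$ on a prefix-free set $S\subseteq\mathcal Y^*$. An *encoder* is a map $\varphi:\mathcal X^n\to S$. The *minimax loss* of a class $\mathcal C$ is
$$\Delta_n(\varepsilon,\mathcal C)=\inf_\psi\ \sup_{c\in\mathcal C}\ \inf_\varphi\ \mathbb E\,c(\varphi(X^n))-H_{[\varepsilon]}(X^n),\tag{1}$$
where $\varphi$ ranges over encoders with $\Pr\{\psi(\varphi(X^n))\ne X^n\}\le\varepsilon$. □

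For a class with one element, $\Delta_n=O(1)$ by [8, Theorems 1 and 2].

Put $p=K^{1-b}$. The step distributions allowed in $\mathcal C_b$ are the mixtures of the uniform distribution, with weight $p$, and an arbitrary distribution. A *$b$-step favoring $i$* puts the remaining weight $1-p$ on the letter $i$. Let $h=h_b\in(0,1)$ be its entropy, which is strictly decreasing in $b$. Define
$$a=-\log\Big(1-p+\frac pK\Big),\qquad g=1+h+\dots+h^{K-1},\qquad \kappa_b=\frac b{\log g}.\tag{2}$$
In $\mathcal C_b$, all letter costs lie in $[a,b]$ and all step entropies lie in $[h,1]$.

The letter $C$ denotes positive constants that may change from line to line. They depend only on $K$ and $b$ unless stated otherwise. We use three facts about every $c\in\mathcal C_b$.

**(F1)** Every prefix-free set $S$ satisfies $q(S):=\sum_{y\in S}q(y)\le1$.

**(F2)** For $t\ge0$, the number $N$ of words of cost at most $t$ satisfies $K^{t-1}\le N\le K^{t+b}$. Indeed, these words form a tree with $(K-1)N+1$ children outside it. Those children have costs in $(t,t+b]$ and total probability one.

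**(F3)** The cost of $k$ consecutive letters of $Y$, minus the sum of their step entropies, is a sum of martingale differences bounded by $b$. By Azuma's inequality, it is at least $t>0$ with probability at most $e^{-t^2/(2kb^2)}$. The lower tail obeys the same bound.

## III. Finite-Length Analysis

### A. Converse Bound

**Theorem 1 (Converse).** Fix a decoder, a cost $c\in\mathcal C_b$, a set $\Omega\subseteq\mathcal X^n$ and numbers $0\le r\le u$. Put
$$B=\{y\in S:\ \psi(y)\in\Omega,\ |c(y)-\imath(\psi(y))|\le u\}.\tag{3}$$
Every encoder with error probability at most $\varepsilon$ satisfies
$$\mathbb E\,c(\varphi(X^n))\ge H_{[\varepsilon]}(X^n)+r\big(1-\varepsilon-P(\Omega^c)-K^rq(B)-K^{-u}\big)-\log e.$$

(*Proof*) Let $D$ be the dominant set, and put $\xi(x)=c(\varphi(x))-\imath(x)$. On $D$ the encoder is injective and $P(x)=K^{\xi(x)}q(\varphi(x))$. By (F1),
$$P\{x\in D:\xi(x)<-t\}\le K^{-t}.$$
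Integrating over $t\ge0$ shows that the negative part of $\xi\mathbf 1_D$ has mean at most $\log e$. Also,
$$P\{x\in D\cap\Omega:-u\le\xi(x)<r\}\le K^rq(B).$$
Hence $P\{x\in D:\xi(x)\ge r\}\ge1-\varepsilon-P(\Omega^c)-K^rq(B)-K^{-u}$. Adding $\sum_{x\in D}P(x)\imath(x)\ge H_{[\varepsilon]}(X^n)$ to the resulting bound on $\mathbb E[\xi\mathbf 1_D]$ proves the theorem. □

### B. Achievability Bound

We separate the choice of where codewords end from the choice of what they mean.

**Definition 2.** For an integer $M\ge1$ and $r\ge0$, an *$(M,r)$-frame* for $\mathcal C$ is a prefix-free set that, for every $c\in\mathcal C$, contains at least $M$ words of cost at most $\log M+r$. □

**Lemma 1.** Suppose that $\mathcal C\subseteq\mathcal C_b$ has an $(M,r)$-frame. Then there is a decoder with values in $\{1,\dots,M\}$ such that, for every $c\in\mathcal C$, each value $i$ has a codeword of cost at most $\log M+r+e_c(i)$, where
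$$e_c(i)\ge0,\qquad \frac1M\sum_ie_c(i)\le C\log(2+r).$$

(*Proof*) For a set $V$ of $M$ words, let $\tau(V)\ge M$ be the number of distinct prefixes of its words, including the words themselves. At most $2^{(K+1)\tau}$ sets have $\tau(V)=\tau$. To see this, traverse the tree of prefixes and record, for each node, its children and whether it belongs to $V$.

Choose $f:\mathcal Y^*\times\mathcal Y^*\to\{1,\dots,M\}$ with independent uniform values. Let $d\ge0$, and let $E$ be a set of values with $|E|K^d\ge(K+3)\tau(V)+d$. Then $f(V\times\mathcal Y^d)$ misses $E$ with probability
$$(1-|E|/M)^{MK^d}\le e^{-(K+3)\tau(V)-d}.$$
There are at most $2^{\tau(V)}$ sets $E$. The sum of these probabilities over all $V,E,d$ is therefore at most $\sum_{\tau\ge1}\sum_{d\ge0}e^{-\tau-d}<1$. Fix $f$ such that, for all $V$ and $d$, fewer than $((K+3)\tau(V)+d)K^{-d}$ values are missed.

For $y$ in the frame, $d\ge0$ and $z\in\mathcal Y^d$, decode the word $y\,1^d\,2\,z$ as $f(y,z)$. These words form a prefix-free set.

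Given $c$, let $V$ consist of $M$ frame words of cost at most $\log M+r$. By (F2), at most $K^bM$ words have cost at most $\log M$. Each word of $V$ has at most $r/a+1$ other prefixes. Thus $(K+3)\tau(V)\le\rho M$, where $\rho=(K+3)(K^b+r/a+1)$.

Let $d(i)$ be the least $d$ with $i\in f(V\times\mathcal Y^d)$. Its average over $i$ is at most
$$\sum_{d\ge0}\min\{1,(\rho+d)K^{-d}\}\le\log\rho+C.$$
Take $e_c(i)=b(2d(i)+1)$. □

The next lemma constructs frames. A frame word alternates flags with blocks of free letters. Each flag announces the length of the next block, and reduces the range of the unspent cost by a factor close to $g$.

**Lemma 2.** For every $R\ge2$ there is a prefix-free set $F^{(R)}$ with the following property. For all $c\in\mathcal C_b$ and $x\in[0,R]$, it contains at least $K^{x-C}$ words of cost at most $x+\kappa_b\log R+C$. In particular, $\mathcal C_b$ has an $(M,r)$-frame with
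$$r=\kappa_b\log(2+\log M)+C.\tag{4}$$

(*Proof*) Start with a large constant $R_0$ and $F_0=\{\lambda\}$. Given $R_k$ and $F_k$, set $\theta=R_k^{2/3}$ and
$$l_1=0,\qquad l_{i+1}=\lfloor R_k+hl_i-2\theta\rfloor\quad(1\le i\le K).$$
Define
$$R_{k+1}=l_{K+1},\qquad F_{k+1}=\{izy:\ i\in\mathcal Y,\ z\in\mathcal Y^{l_i},\ y\in F_k\}.$$
Each $F_k$ is prefix-free. We have $l_i\le KR_k$ and $R_{k+1}\ge gR_k(1-3R_k^{-1/3})$.

For large $R_0$, this gives $R_{k+1}\ge\sqrt g\,R_k$. Hence $\sum_kR_k^{-1/3}<\infty$, and so $R_k\ge g^k/C$. Put
$$\eta_k=2\exp\big(-R_k^{1/3}/(2Kb^2)\big),\qquad \pi_k=\prod_{j<k}(1-\eta_j).$$
We take $R_0$ large enough that $\sum_k\eta_k\le1/2$, so that $\pi_k\ge1/2$.

We claim that, for all $c\in\mathcal C_b$ and $x\in[0,R_k]$, the set $F_k$ contains at least $\pi_kK^{x-R_0}$ words of cost at most $x+bk$. This is clear for $k=0$.

Let $x\in[0,R_{k+1}]$. Choose the largest $i\in\{2,\dots,K\}$ with $l_i+\theta\le x$, or $i=1$ if there is none. In every case,
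$$x\le l_{i+1}+\theta\le R_k+hl_i-\theta.$$
Call $z\in\mathcal Y^{l_i}$ *good* if $x-c(z|i)\in[0,R_k]$. If $i=1$, the empty word is good. If $i>1$, every $z$ with $hl_i-\theta\le c(z|i)\le l_i+\theta$ is good. By (F3), the good words have $q(\cdot|i)$-probability at least $1-\eta_k$.

Apply the induction hypothesis to $c(\cdot|iz)$ and $x-c(z|i)$ for each good $z$. This yields at least
$$\sum_{z\ \rm good}\pi_kK^{x-c(z|i)-R_0}\ge\pi_{k+1}K^{x-R_0}$$
words of $F_{k+1}$ with cost at most $x+b(k+1)$, which proves the claim.

Take $F^{(R)}=F_k$ for the least $k$ with $R_k\ge R$. Then $k\le\log R/\log g+C$. For (4), take $x=R=\log M+R_0+1$. □

**Theorem 2 (Achievability).** Every source with $H:=H_{[\varepsilon]}(X^n)<\infty$ satisfies
$$\Delta_n(\varepsilon,\mathcal C_b)\le\kappa_b\log(2+H)+C\log\big(2+\log(2+H)\big).\tag{5}$$

(*Proof*) We prove a more general bound for later use. Let $\mathcal C\subseteq\mathcal C_b$ be closed under conditioning. Suppose that it has $(M,r(M))$-frames for all $M$, with $r(M)\le C\log(2+\log M)$.

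Choose a set $A$ in the support of $P$ such that
$$1-\varepsilon\le P(A)\le1-\varepsilon+\max_xP(x),\qquad\sum_{x\in A}P(x)\imath(x)\le H+1.\tag{6}$$
The upper bound on $P(A)$ is obtained, if necessary, by passing to an initial segment of an enumeration of $A$.

Put $J=1+\lfloor\imath(X^n)\rfloor$ on $A$, and $J=0$ otherwise. Then $\mathbb EJ\le H+2$. For $j\ge1$, let $A_j$ be the part of $A$ where $J=j$, and let $M_j=|A_j|\le K^j$. Probabilities within $A_j$ differ by a factor of at most $K$. Therefore $P(x)/P(A_j)\le K/M_j$ for $x\in A_j$. Taking logarithms and averaging gives
$$H(J)+\mathbb E[\log M_J;\,J\ge1]\le H+3.\tag{7}$$

The codeword starts with a header for $J$. If $J=0$, it ends there and is decoded as a fixed element of $A$. If $J=j\ge1$, the header $v$ is followed by a codeword from Lemma 1 for the index in $A_j$, chosen for the cost $c(\cdot|v)$. Since $P(x)/P(A_j)\le K/M_j$, this second part has conditional mean cost at most
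$$\log M_j+r(M_j)+C\log(2+r(M_j)).\tag{8}$$

To form the header, apply the same two-part construction, without error, to the random variable $J$, using the frames (4). Its class index $J'$ satisfies $\mathbb EJ'\le H(J)+1$, and class $j'$ has at most $K^{j'}$ elements. Write $J'$ in a fixed prefix code of length at most $2\log J'+3$ [17]. By (8) and Jensen's inequality, the header has mean cost at most
$$H(J)+C\log(2+H(J))$$
for every $c\in\mathcal C_b$. Comparison with a geometric distribution gives $H(J)\le\log(1+\mathbb EJ)+\log e$.

Combining this with (7) and (8), and using Jensen's inequality again, we obtain
$$\Delta_n(\varepsilon,\mathcal C)\le\mathbb E[r(M_J);\,J\ge1]+C\log\big(2+\log(2+H)\big).\tag{9}$$
Now (5) follows from (4) and $\log M_J\le J$. □

## IV. Asymptotic Analysis

In this section the costs are not normalized. For $\varepsilon\in(0,1)$ and a known cost, Yagi and Nomura [8, Theorems 3 and 5] proved that the optimum first- and second-order cost rates are
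$$\limsup_{n\to\infty}\frac{H_{[\varepsilon]}(X^n)}{\alpha_cn},\qquad\limsup_{n\to\infty}\frac1{\sqrt n}\Big(\frac{H_{[\varepsilon]}(X^n)}{\alpha_c}-nR\Big).\tag{10}$$
The optimistic rates are given by the corresponding lower limits.

**Theorem 3 (First- and Second-Order Cost Rates).** For every general source and $\varepsilon\in(0,1)$, one sequence of decoders attains the rates (10) and their optimistic versions for all regular costs.

(*Proof*) Here $H=H_{[\varepsilon]}(X^n)$ is finite. For each integer $b\ge2$, let the prefix $1^b2$ select the decoder constructed in Theorem 2 for $\mathcal C_b$. The encoder chooses $b\ge\alpha_cc_{\max}$ and obtains
$$\alpha_c\,\mathbb E\,c(\varphi(X^n))\le H+C\log(2+H).$$
Along indices with $H\le n^2$, the last term is $o(\sqrt n)$. Along indices with $H>n^2$, both sequences in (10) tend to infinity. □

## V. Optimum Third-Order Cost Rate

### A. Definitions

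**Definition 3.** For a class $\mathcal C$, which may depend on $n$, the *third-order cost rate* and its optimistic version are
$$\mathcal T(\varepsilon,\mathcal C|\boldsymbol X)=\limsup_{n\to\infty}\frac{\Delta_n(\varepsilon,\mathcal C)}{\log n},\qquad \mathcal T^*(\varepsilon,\mathcal C|\boldsymbol X)=\liminf_{n\to\infty}\frac{\Delta_n(\varepsilon,\mathcal C)}{\log n}.$$
As in (1), the worst cost may depend on $n$ and on the decoder. □

### B. Third-Order Coding Theorem

**Theorem 4 (Third-Order Cost Rate).** Let $\varepsilon\in[0,1)$ and $b>1$. Suppose that $\underline H(\boldsymbol X)>0$ and $H(X^n)=O(n)$.

(i) For $\mathcal C^{\rm st}_{b,m}$ with fixed $m$, we have $\mathcal T^*=\mathcal T=0$. More precisely, $-\log e\le\Delta_n\le O(\log\log n)$.

(ii) For $\mathcal C_{b,m_n}$ with any $0\le m_n=o(n)$,
$$\mathcal T^*=\mathcal T=1-\varepsilon.$$

(iii) For $\mathcal C_b$,
$$(1-\varepsilon)\,b\le\mathcal T^*\le\mathcal T\le(1-\varepsilon)\,\kappa_b.$$

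(iv) If also $\operatorname{Var}\imath(X^n)=O(n)$, then for $\mathcal C_b$,
$$\mathcal T^*\ge(1-\varepsilon)\,\gamma_KK^b/b,$$
where $\gamma_K>0$ depends only on $K$. □

**Remark 1.** As $b\downarrow1$, we have $1-h=O((b-1)^2)$, so $\kappa_b=b+O((b-1)^2)$. As $b\to\infty$, we have $h\sim(K-1)bK^{-b}$, so $\kappa_b\sim K^b\ln K/(K-1)$. For example, take all binary regular costs whose letter costs differ by a factor of at most two. Then (iii) places both rates between $1.388(1-\varepsilon)$ and $1.431(1-\varepsilon)$. □

We need two further lemmas, which are proved in the appendices.

**Lemma 3.** Put $t=\log M$.

(a) If $t\ge C$ and $m\le at/(2b)$, then $\mathcal C_{b,m}$ has an $(M,\log t+C)$-frame.

(b) For every $M$, the class $\mathcal C^{\rm st}_{b,m}$ has an $(M,r)$-frame with $r=C\log(2+\log(2+t))$. Here $C$ may depend on $m$.

**Lemma 4.** There are $\gamma'_K>0$ and $b_K$ such that the following holds for $b\ge b_K$ and $\kappa=\gamma'_KK^b/b$. For every prefix-free set $S$ and all $1\le w\le x$, some $c\in\mathcal C_b$ satisfies
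$$q\{y\in S:\ x-w\le c(y)\le x\}\le(Cw/x)^\kappa+xe^{-w/C}.$$

Throughout the proof of Theorem 4, fix $\gamma$ with $0<2\gamma<\underline H(\boldsymbol X)$.

*Proof of Converse Part:* The lower bound in (i) is Theorem 1 with $r=0$.

Put $u=\log^2n$. For (ii) and (iii), take $\Omega=\{x:\gamma n\le\imath(x)\le n^2\}$, so that $P(\Omega)\to1$. Suppose that for each decoder we can find a cost in the class such that the set (3) satisfies
$$q(B)\le n^{-\theta+o(1)},\tag{11}$$
uniformly in the decoder. Theorem 1 with $r=\theta'\log n$ and $\theta'\uparrow\theta$ then gives $\mathcal T^*\ge(1-\varepsilon)\theta$.

*Part (ii).* Every word of $B$ has length at least $N=\lfloor(\gamma n-u)/b\rfloor$. Draw $\sigma$ uniformly from $\{1,\dots,N\}$, and draw independent uniform letters $Z_1,Z_2,\dots$. At positions $k\le\sigma$, use the $b$-step favoring $Z_k$. Afterwards, use uniform steps. This defines a random cost in $\mathcal C_{b,0}$.

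Let $\nu$ be a $b$-step distribution. Let $\Sigma_k$ be a random walk whose increments are distributed as $1+\log\nu(I)$ with $I\sim\nu$. These increments are bounded and have mean $1-h>0$. Averaging over each $Z_k$ shows that, for $\ell(y)\ge N$ and every interval $U$,
$$\mathbb E\big[q(y)\mathbf 1\{c(y)\in U\}\big]=K^{-\ell(y)}\,\frac1N\sum_{s=1}^N\Pr\{\ell(y)-\Sigma_s\in U\}.$$
If $U$ has length $2u$, restarting the walk at its first visit bounds the last sum by $\sum_{k\ge0}\Pr\{\Sigma_k\le2u\}$. By Hoeffding's inequality, this is at most $Cu$. Kraft's inequality for $S$ now gives $\mathbb E\,q(B)\le Cu/N$. Hence some cost satisfies (11) with $\theta=1$.

*Part (iii).* We use the strength of the bias to control the accumulated cost, and its direction to avoid suitable codewords.

Fix $b'\in(1,b)$, and put $\eta=(h_{b'}-h_b)/3$. Every word of $B$ has length at most $L=\lceil(n^2+u)/a\rceil$. For $s\in[h_b+\eta,h_{b'}-\eta]$, define
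$$E_s=\{y\in S:\ \psi(y)\in\Omega,\ \ell(y)\le L,\ |s\ell(y)-\imath(\psi(y))|\le2u\}.$$
A word in some $E_s$ has length at least $\gamma n-2u$. It therefore belongs to $E_s$ only for $s$ in an interval of length at most $4u/(\gamma n-2u)$. By Kraft's inequality and averaging, we can fix $s$ such that
$$\sum_{y\in E_s}K^{-\ell(y)}\le\frac{4u}{\eta(\gamma n-2u)}.$$

Let $Z(v)$ be the probability that $v$, followed by independent uniform letters, has a prefix in $E_s$. Then $Z(v)$ is the average of the numbers $Z(vi)$. Define $c$ recursively. At $v$, favor a letter that minimizes $Z(vi)$. Use a $b$-step if $c(v)>s\ell(v)$, and a $b'$-step otherwise. This cost belongs to $\mathcal C_b$.

Let $z_1,\dots,z_K\ge0$ have minimum $z_i$, and let $\nu$ be the $b'$-step favoring $i$. In $L^{b'}(\nu)$, the indicator of a letter $j\ne i$ has norm $1/K$. The triangle inequality gives
$$\Big(\sum_j\nu(j)z_j^{b'}\Big)^{1/b'}\le z_i+\frac1K\sum_{j\ne i}(z_j-z_i)=\frac1K\sum_jz_j.\tag{12}$$
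Replacing $\nu$ by the $b$-step favoring $i$ can only decrease the left side. Thus $Z(Y^k)^{b'}$ is a supermartingale under $q$, and
$$q(E_s)\le Z(\lambda)^{b'}\le n^{-b'+o(1)}.$$

The process $W_k=c(Y^k)-sk$ has increments bounded by $b$. Its drift is at most $-\eta$ when it is positive, and at least $\eta$ otherwise. Suppose that $W_k>u$, and let $j<k$ be the last time with $W_j\le0$. Over the final $l=k-j-1$ steps, the martingale part of $W$ must increase by at least $u-b+\eta l$. For fixed $j$ and $k$, (F3) bounds the probability of this increase by
$$\exp\Big(-\frac{(u-b+\eta l)^2}{2lb^2}\Big)\le e^{-2\eta(u-b)/b^2}.$$
The case $W_k<-u$ is symmetric.

Every $y\in B\setminus E_s$ satisfies $|c(y)-s\ell(y)|>u$. Hence
$$q(B)\le q(E_s)+2L^2e^{-2\eta(u-b)/b^2},$$
which proves (11) with $\theta=b'$. Let $b'\uparrow b$.

*Part (iv).* Take $\Omega=\{x:|\imath(x)-H(X^n)|\le n^{2/3}\}$. By Chebyshev's inequality, $P(\Omega)\to1$. For $b\ge b_K$, apply Lemma 4 with $w=2(n^{2/3}+u)$ and $x=H(X^n)+w/2$. All words of $B$ have costs in $[x-w,x]$, and $x\ge\gamma n$ for large $n$. This gives (11) with $\theta=\kappa/3$. For $b<b_K$, the claim follows from (iii) after decreasing $\gamma_K$. □

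*Proof of Direct Part:* We use (9), whose last term is $O(\log\log n)$. Since $\underline H(\boldsymbol X)>0$, we have $\max_xP(x)\to0$. Thus $\Pr\{J\ge1\}\to1-\varepsilon$ by (6). As $\mathbb EJ=O(n)$, Jensen's inequality conditioned on $J\ge1$ gives
$$\mathbb E[\log(2+J);\,J\ge1]\le(1-\varepsilon+o(1))\log n.\tag{13}$$
Recall that $\log M_J\le J$. Part (iii) follows from (4) and (13). Part (i) follows from Lemma 3(b) and Jensen's inequality.

For (ii), use Lemma 3(a) when $\log M_j\ge\gamma n$. It applies for large $n$ because $m_n=o(n)$. By (13), these classes contribute at most $(1-\varepsilon+o(1))\log n$ to (9).

For the other classes use (4), so that $r(M_j)=O(\log n)$. Their total probability is at most
$$\Pr\{\imath(X^n)<2\gamma n\}+\sum_{j>2\gamma n}K^{\gamma n-j+1}=o(1).$$
They therefore contribute $o(\log n)$. □

**Remark 2.** Let the source be stationary and memoryless, with $H(X)>0$, varentropy $V(X)$ and a finite third moment of the self-information. The minimization defining $H_{[\varepsilon]}(X^n)$ changes by at most a constant if sequences may be included fractionally. This relaxed value is evaluated in [3, Lemma 1], which gives the first two terms below with an $O(1)$ remainder. For $\varepsilon\in(0,1)$, Theorem 4(ii) therefore shows that the minimax normalized average cost over $\mathcal C_{b,m_n}$ is
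$$(1-\varepsilon)nH(X)-\sqrt{\frac{nV(X)}{2\pi}}\;e^{-(Q^{-1}(\varepsilon))^2/2}+(1-\varepsilon)\log n+o(\log n),$$
where $Q$ is the standard Gaussian tail function. The third term does not depend on $b$. Thus even an arbitrarily small fixed uncertainty about the cost at each position incurs this full loss. □

## Appendix A: Proof of Lemma 3

For a threshold $T$, put $L=\lceil T/a\rceil$. Partition the class according to the values $\lfloor Lc(i|v)\rfloor$ for $\ell(v)<L$. Let $\mathcal N$ contain one cost from each cell. Every cost in the class is then within $1$ of some member of $\mathcal N$ on all words of length at most $L$. Moreover,
$$|\mathcal N|\le(bL+1)^{LK^{m+1}}\ \text{ in case (a)},\qquad|\mathcal N|\le(bL+1)^{(m+1)K^{m+1}}\ \text{ in case (b)}.$$

(a) Take $T=t+\log t+1+\log(16/a)$ and $l=\lfloor T/b\rfloor$. For large $t$, we have $2\le L\le2t/a$. Mark each word with length in $[l,L]$ independently with probability $1/L$. Let $F$ be the prefix-free set of marked words that have no marked proper prefix.

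Fix $c\in\mathcal N$, and let $N_c$ count the words of $F$ with cost at most $T$. Every $v\in\mathcal Y^l$ has $al\le c(v)\le T$. By (F2), the number of its extensions with cost at most $T$ lies between $K^{T-1}q(v)$ and $K^{T-al+b}$. Each of them belongs to $F$ with probability at least $L^{-1}(1-1/L)^L\ge1/(4L)$. Therefore
$$\mathbb EN_c\ge\frac{K^{T-1}}{4L}\ge2M.$$
The contributions of different $v\in\mathcal Y^l$ are independent and bounded by $K^{T-al+b}$. The multiplicative Chernoff bound gives
$$\Pr\{N_c<M\}\le\exp\big(-K^{at/b}/(CL)\big).$$
When $m\le at/(2b)$ and $t$ is large, this is less than $1/|\mathcal N|$. Some $F$ thus has $N_c\ge M$ for all $c\in\mathcal N$. It contains $M$ words of cost at most $T+1$ for every cost in the class.

(b) Take $T=t+C_1$ with a large constant $C_1$, and put $T'=T-\log|\mathcal N|-b-1$. If $T'\le0$, then $M$ is bounded and (4) suffices.

Otherwise, let $\hat c=\min_{c'\in\mathcal N}c'$. Let $G$ be the set of words at which $\hat c$ first reaches $T'$. This set is prefix-free, and every infinite sequence has a prefix in it. Its words have length at most $L$ and satisfy $T'\le\hat c(v)<T'+b$. Applying (F1) to each member of $\mathcal N$ gives
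$$|G|\le|\mathcal N|K^{T'+b}=K^{T-1}.$$

Fix $c$ in the class. Then $c(v)\ge T'-1$ on $G$, and the words of $G$ with $c(v)>T$ have probability at most $|G|K^{-T}\le1/2$. Put $R=T-T'+1\le C\log(2+t)$. The words $v\in G$ with $T-c(v)\in[0,R]$ thus have probability at least $1/2$.

Apply Lemma 2 after each such $v$, with $x=T-c(v)$. The concatenation $GF^{(R)}$ then contains at least $\frac12K^{T-C}$ words of cost at most $T+\kappa_b\log R+C$, where $C$ is the constant of Lemma 2. This number is at least $M$ when $C_1\ge C+1$. □

## Appendix B: Proof of Lemma 4

The proof tracks the largest probability with which a cost can drive the sequence into $S$. Biased steps are cheap when $b$ is large, so they can be used to wait for a period in which this probability is unusually small. Each period that fails to have this property reduces a potential by a constant factor.

Put $\beta=1/(4p)$, $N=\lfloor1/(12h)\rfloor$ and $\Lambda=8N$. As $b\to\infty$, $\beta$ has order $K^b$, $N$ has order $K^b/b$, and $\log\Lambda=O(b)$. We can therefore choose $\gamma'_K$ and $b_K$ such that $p\le1/8$, $N\ge1$ and
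$$\sqrt{13/14}+(7/8)^\beta\le0.97,\qquad34\,(2\Lambda)^\kappa4^{-\beta}+4^\kappa\,0.97^N\le1.\tag{14}$$

*Step 1: two inequalities.* For $z\in\mathbb R^K$, let $\langle z\rangle$ be its average, and put
$$\overline z=p\langle z\rangle+(1-p)\max_iz_i,\qquad\underline z=p\langle z\rangle+(1-p)\min_iz_i.$$
These are the largest and smallest means of $z$ under the allowed step distributions. Both are attained by $b$-steps. We claim that, for $\mu_i\ge0$ and $d_i\in[1,2]$,
$$\langle\mu^\beta\rangle\le\overline\mu^{\,\beta},\qquad\underline{\big(\mu^\beta\sqrt d\,\big)}\le\overline\mu^{\,\beta}\sqrt{\underline d}.\tag{15}$$

The case $\mu=0$ is trivial. Otherwise, scale so that $\max\mu_i=\min d_i=1$. Put $t_i=\beta(1-\mu_i)$ and $\tau=\langle t\rangle$, so that $p\tau\le1/4$. Bernoulli's inequality gives
$$\overline\mu^{\,\beta}\ge1-p\tau\ge\langle\mu\rangle\ge\langle\mu^\beta\rangle,$$
which proves the first inequality.

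For the second, put
$$s=\langle\sqrt d\rangle-1\in[0,\tfrac12],\qquad z_i=e^{-t_i}\sqrt{d_i}\ge\mu_i^\beta\sqrt{d_i},\qquad\omega=1-\min_iz_i\ge0.$$
Since $\sqrt{d_i}-z_i=z_i(e^{t_i}-1)\ge(1-\omega)t_i$, we have
$$1-\omega\le\langle z\rangle\le1+s-(1-\omega)\tau.\tag{16}$$
It follows that
$$\underline z\le1+ps-p\tau+\omega p\tau-(1-p)\omega\le1+ps-p\tau-\omega/2.$$
On the other hand, $\underline d\ge1+2ps+ps^2\ge(1+ps+ps^2/4)^2$. Hence
$$\overline\mu^{\,\beta}\sqrt{\underline d}\ge1+ps-p\tau+ps^2/4-2p^2s\tau.$$
By (16), $\tau\le s+\omega(1+\tau)$, and so $2p^2s\tau\le ps^2/4+\omega/2$. This proves (15).

*Step 2: the induction statement.* For an integer $t\ge\ell(v)$, let $\mu_t(v)$ be the maximum, over $\mathcal C_b$, of the conditional probability given $v$ that $Y^t$ has a prefix in $S$. Backward induction gives $\mu_t(v)=\overline{\mu_t(v\,\cdot)}$ for $\ell(v)<t$. Thus $\mu_t(Y^k)$ is a supermartingale for every cost in $\mathcal C_b$. By (15), $\mu_t(Y^k)^\beta$ is a supermartingale under uniform steps.

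Put $x_0=2\Lambda w$ and $\zeta=e^{-w/(96Nb^2)}$. We prove the following by induction on $k$. For every prefix-free $S$, every $x\in[w,2^kx_0]$ and every integer $L\ge\Lambda x$, some $c\in\mathcal C_b$ satisfies
$$q\{y\in S:x-w\le c(y)\le x\}\le(x_0/x)^\kappa\mu_L(\lambda)^\beta+k\zeta.\tag{17}$$
The lemma follows by taking $k=\lceil\log_2x\rceil\le x$.

For $x\le x_0$, use uniform steps. The words counted in (17) have length at most $L$, so their probability is at most $\mu_L(\lambda)^\beta$. This also settles $k=0$.

*Step 3: construction of the cost.* Let $x_0<x\le2^kx_0$. We use at most $N$ rounds, each consisting of $\lceil2x\rceil$ $b$-steps. If a round ends at a word that has a prefix in $S$, or has cost greater than $x/2$, we use uniform steps from then on.

Otherwise, suppose that fewer than $N$ rounds have been completed and the current word is $v$. Put $t=\ell(v)+\lceil2x\rceil\le L$. There are two cases.

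*Case 1: $\mu_t(v)\le\mu_L(v)/4$.* End the rounds, and take uniform steps until the current word $v'$ has $x':=x-c(v')\le x/\Lambda$. Then
$$x'\ge x/(2\Lambda)>w,\qquad t-\ell(v')\ge x\ge\Lambda x'.$$
If $v'$ has no prefix in $S$, continue with the cost given by the induction hypothesis for $\{y:v'y\in S\}$, $x'$ and $t-\ell(v')$. Since $\mu_t^\beta$ is a supermartingale during the uniform steps, the contribution to (17), conditioned on $v$, is at most
$$(x_0/x)^\kappa(2\Lambda)^\kappa4^{-\beta}\mu_L(v)^\beta+(k-1)\zeta.\tag{18}$$

*Case 2: $\mu_t(v)>\mu_L(v)/4$.* Let $G$ be the event that $Y^t$ has no prefix in $S$ and $\mu_L(Y^t)>\frac78\mu_L(v)$. Under a cost attaining $\mu_t(v)$, the supermartingale property of $\mu_L$ gives
$$\mu_L(v)\ge\mu_t(v)+\tfrac78\mu_L(v)\Pr\{G\mid v\}.$$
Thus $\Pr\{G\mid v\}\le6/7$ under that cost.

For extensions $y$ of $v$ with $\ell(y)\le t$, put $d(y)=1+\min_{c\in\mathcal C_b}\Pr\{G\mid y\}$. Then $d(v)\le13/7$, and $d(y)=\underline{d(y\,\cdot)}$ for $\ell(y)<t$. Play one round of $b$-steps, always favoring a letter that minimizes $\mu_L^\beta\sqrt d$. By (15), this quantity is a supermartingale. Since $d(Y^t)=2$ on $G$, we obtain
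$$\begin{aligned}\mathbb E\big[\mu_L(Y^t)^\beta;\ Y^t\text{ has no prefix in }S\ \big|\ v\big]&\le\big(\sqrt{13/14}+(7/8)^\beta\big)\mu_L(v)^\beta\\&\le0.97\,\mu_L(v)^\beta.\end{aligned}\tag{19}$$

Finally, suppose that all $N$ rounds are completed at a word $v$ with no prefix in $S$ and $c(v)\le x/2$. Take uniform steps until the current word $v'$ has $x'=x-c(v')\le x/2$. Then
$$x'\ge x/4>w,\qquad L-\ell(v')\ge(\Lambda-3N-1)x\ge\Lambda x'.$$
Apply the induction hypothesis as in Case 1, with $L$ in place of $t$. The contribution to (17), conditioned on $v$, is at most
$$(x_0/x)^\kappa4^\kappa\mu_L(v)^\beta+(k-1)\zeta.\tag{20}$$
All step distributions not yet specified are taken to be uniform.

*Step 4: summation.* The rounds contain at most $3Nx$ steps, each of entropy $h$, and $3Nxh\le x/4$. By Azuma's inequality for the stopped sum, their total cost exceeds $x/2$ with probability at most $e^{-x/(96Nb^2)}\le\zeta$. Outside this event, any word of $S$ reached before the induction hypothesis is invoked has cost less than $x-w$. Such a word does not count in (17).

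By (19), the mean of $\mu_L^\beta$ after $j$ rounds, restricted to paths that complete these rounds without meeting $S$, is at most $0.97^j\mu_L(\lambda)^\beta$. Also $\sum_{j\ge0}0.97^j<34$. Each path invokes the induction hypothesis at most once. Summing (18) and (20) therefore bounds the left side of (17) by
$$(x_0/x)^\kappa\big(34(2\Lambda)^\kappa4^{-\beta}+4^\kappa0.97^N\big)\mu_L(\lambda)^\beta+k\zeta.$$
Now (14) gives (17). □

## References

[1] T. S. Han, "Weak variable-length source coding," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[2] H. Koga and H. Yamamoto, "Asymptotic properties on codeword lengths of an optimal FV code for general sources," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[3] V. Kostina, Y. Polyanskiy, and S. Verdú, "Variable-length compression allowing errors," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[4] Y. Sakai, R. C. Yavas, and V. Y. F. Tan, "Third-order asymptotics of variable-length compression allowing errors," arXiv:2007.05147.

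[5] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, 1948.

[6] R. M. Krause, "Channels which transmit letters of unequal duration," *Inf. Control*, vol. 5, 1962.

[7] T. S. Han and O. Uchida, "Source code with cost as a nonuniform random number generator," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[8] H. Yagi and R. Nomura, "Variable-length coding with cost allowing non-vanishing error probability," arXiv:1610.01749.

[9] A. V. Kuznetsov and B. S. Tsybakov, "Coding in a memory with defective cells," *Probl. Peredachi Inf.*, vol. 10, 1974.

[10] R. Ahlswede and Z. Zhang, "Coding for write-efficient memory," *Inf. Comput.*, vol. 83, 1989.

[11] N. Dedić, G. Itkis, L. Reyzin, and S. Russell, "Upper and lower bounds on black-box steganography," arXiv:0806.0837.

[12] M. Braverman and B. Juba, "The price of uncertain priors in source coding," arXiv:1811.08976.

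[13] M. Santha and U. V. Vazirani, "Generating quasi-random sequences from semi-random sources," *J. Comput. Syst. Sci.*, vol. 33, 1986.

[14] N. Alon and M. O. Rabin, "Biased coins and randomized algorithms," *Advances in Computing Research*, vol. 5, 1989.

[15] D. Doron, D. Moshkovitz, J. Oh, and D. Zuckerman, "Almost Chor–Goldreich sources and adversarial random walks," in *Proc. STOC*, 2023.

[16] J. Goodman, X. Li, and D. Zuckerman, "Improved condensers for Chor–Goldreich sources," in *Proc. FOCS*, 2024; arXiv:2410.08142.

[17] P. Elias, "Universal codeword sets and representations of the integers," *IEEE Trans. Inf. Theory*, vol. 21, 1975.
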